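# Cutset Lower Bounds for Tensor Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor belief propagation (TBP) runs the junction tree algorithm on sampled mixtures of $K$ rank-1 tensors. We determine how accurately methods of this kind can estimate the partition function. We consider every method that fixes its tree in advance, computes each message from the potentials it summarises, and keeps $K$ non-negative terms per step without overestimating that step in expectation. For every graph, the best worst-case logarithmic error on ferromagnetic Ising models is the number of vertices that must be deleted to reduce the treewidth to $\log K$, up to absolute constant factors in the error and in the treewidth. Constant-factor accuracy therefore needs $K$ exponential in the treewidth. On the random $n\times n$ Ising grids used to test TBP, with $\log K$ at most a small multiple of $n$, the best error is $\Theta(n^2/\log K)$, even if messages may look a constant distance ahead. TBP attains this rate with a wide junction tree, whereas the row-by-row tree, which has minimum width, gives error $\Omega(n^2)$. Our bounds concern unnormalised estimates.

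## 1. Introduction

The junction tree algorithm performs exact inference at a cost exponential in the treewidth of a graphical model. One way to lower this cost is to compress its messages. Wrigley et al. (2017) proposed *tensor belief propagation* (TBP), which stores each message as a mixture of $K$ rank-1 tensors and multiplies mixtures by sampling. They proved that all unnormalised marginals have relative error $\epsilon$, with probability $1-\delta$, for a sample size

$$K=O\Big(\frac{C^2}{\epsilon^2}\,\frac MB\,\Big(\log C+T+\log\frac2\delta\Big)\Big).$$

Here $C$ is the number of potentials, $T$ is the width of the junction tree, and $M/B$ compares the largest entry of a sampled term with the smallest entry being estimated.

The width appears only linearly in this bound, and the difficulty is hidden in $M/B$. Since a rank-1 tensor can be far more informative than a sampled state, one might hope that the right design makes TBP accurate on some graphs of large treewidth. Wrigley et al. identify three choices to optimise: the decomposition of the potentials, the sampling weights and the junction tree.

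We bound what these choices can achieve together, provided that the tree depends only on the graph and the weights depend only on nearby or already multiplied potentials. Our class of *$K$-term schemes* contains TBP. It also allows unlimited computation and a new decomposition at every step. We measure error through the partition function, which is the sum of any unnormalised marginal.

For every graph, we show that on ferromagnetic models no scheme improves in the worst case, beyond constant factors in the error and in $\log K$, on a simple baseline: clamp a cutset and solve the rest exactly (Theorem 1). Unbiased schemes with negative or complex terms also need $K$ exponential in the treewidth to have bounded relative variance (Proposition 1).

We then study the random Ising grids of Wrigley et al. and find the optimal error per site, $\Theta(1/\log K)$ for $\log K\le cn$ (Theorem 2). The same theorem shows that a minimum-width junction tree can be worse than a wide one by a factor of order $\log K$. None of the lower bounds uses a complexity assumption.

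## 2. Related Work

Chandrasekaran et al. (2008), Marx (2010) and Kwisthout et al. (2010) show, under complexity assumptions, that unbounded treewidth makes inference or constraint satisfaction hard on every family of graphs. Such arguments cannot explain a failure to approximate ferromagnetic partition functions, for which there is a randomised polynomial-time approximation scheme (Jerrum & Sinclair, 1993).

The closest unconditional result we know is that of Amarilli et al. (2020). They prove that exactly compiling any monotone CNF of bounded arity and degree into a decomposable circuit takes size exponential in its treewidth. We borrow their strategy of locating a hard subproblem across a cut of a given tree. Our setting allows randomisation, approximation and unbounded degree. We also combine many cuts, which determines the size of the error when $K$ is too small.

Lower bounds for importance sampling and particle filters (Bengtsson et al., 2008; Chatterjee & Diaconis, 2018; Block & Shetty, 2026) concern samples from a given proposal. Here the method chooses its terms, weights and tree. Our schemes include sequential and divide-and-conquer Monte Carlo for graphical models (Naesseth et al., 2014; Lindsten et al., 2017), when these use local proposals and no MCMC moves.

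Our upper bounds use known ideas. A vertex set whose deletion leaves small treewidth is the $w$-cutset of Bidyuk & Dechter (2007). Cutting a lattice into blocks appears in Jung & Shah (2007) and Rebeschini & van Handel (2015). Our lower bounds use fractional moments, as in the study of disordered systems (Derrida et al., 2009), and a lowest-node packing argument in the style of Robertson & Seymour (1986).

## 3. Preliminaries

Let $G=(V,E)$ be a simple graph without isolated vertices. An Ising model on $G$ gives $x\in\{\pm1\}^V$ the weight

$$\Phi(x)=\prod_{e\in E}\phi_e(x),\qquad \phi_e(x)=\exp(w_ex_ix_j+b_{e,i}x_i+b_{e,j}x_j)\quad(e=ij).$$

Thus the fields are carried by the edge potentials. The partition function is $Z=\sum_x\Phi(x)$. We call the model *ferromagnetic* if all couplings $w_e$ and all fields $b_{e,i}$ are non-negative. Writing $\operatorname{tw}$ for treewidth, define

$$\operatorname{cut}(G,k)=\min\{|X|:X\subseteq V,\ \operatorname{tw}(G-X)\le k\}.$$

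A *multiplication tree* is a rooted binary tree whose leaves are the edges of $G$. For a node $v$, let $E_v$ be the edges at or below $v$, and let $V_v$ be their endpoints. Let $\partial_v$ be the vertices of $V_v$ that also meet an edge outside $E_v$.

Each node computes a function $f_v$ of the variables in $\partial_v$. The exact result of its step is denoted $g_v$. At a leaf $e$, this is $\phi_e$ summed over the variables outside $\partial_v$. At a node with children $v',v''$, it is $f_{v'}f_{v''}$ summed over the variables outside $\partial_v$.

**Definition 1.** A *$K$-term scheme* consists of a multiplication tree, chosen without seeing the potentials, and a rule for computing each $f_v$. Every node has its own independent random seed, and:

- **(S1)** $f_v$ is given as a sum of at most $K$ non-negative rank-1 tensors, that is, products of univariate functions.
- **(S2)** $\mathbb E f_v(x)\le g_v(x)$ for every $x$, where only the seed of $v$ is averaged.
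- **(S3)** $f_v$ depends only on the potentials in $E_v$ and the seeds at or below $v$.

The number computed at the root is the estimate $\tilde Z$.

TBP with $K\ge2$ samples is such a scheme, with or without the reweightings of Wrigley et al. The pairwise multiplications that lead to the belief at a given cluster form the tree. To obtain $f_v$, sum TBP's intermediate mixture over any variables outside $\partial_v$. Each sampled product is conditionally unbiased, so (S2) holds with equality. Correlated sampling within a step and deterministic removal of terms are also allowed.

Some restriction like (S3) is needed. If every node knew the whole model, a scheme with $K=2$ could sample the variables sequentially from their exact conditional distributions and return $Z$.

We measure logarithmic error by the *loss*

$$\Lambda=-2\ln\mathbb E\sqrt{\tilde Z/Z}.$$

For a deterministic scheme, $\Lambda=\ln(Z/\tilde Z)$. In general, the inequalities of Jensen and Markov give

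$$\mathbb E\ln(Z/\tilde Z)\ge\Lambda,\qquad \Pr\big(\tilde Z\ge e^{-\Lambda/2}Z\big)\le e^{-\Lambda/4}.\tag{1}$$

A large loss therefore means that almost every run underestimates $Z$ by an exponential factor.

Put $\rho_v=f_v/g_v$, with $0/0=0$. For a set $U$ of nodes, define

$$W_U(x)=\Phi(x)\prod_{u\text{ at or below a node of }U}\rho_u(x),\qquad Z_U=\sum_xW_U(x).$$

We write $W$ for $W_U$ when $U$ contains the root.

**Lemma 1.** $Z_U$ is the partition function obtained by replacing, for each maximal $v\in U$, the potentials in $E_v$ by $f_v$ and dropping the variables in $V_v\setminus\partial_v$. In particular, $\sum_xW(x)=\tilde Z$. For $U\subseteq U'$,

$$\mathbb E\,[W_{U'}(x)\mid\text{seeds at or below }U]\le W_U(x).$$

*Proof.* By induction from the leaves, summing $\prod_{e\in E_v}\phi_e\prod_{u\text{ at or below }v}\rho_u$ over $V_v\setminus\partial_v$ gives $g_v\rho_v=f_v$. For the inequality, integrate the additional seeds from the top down. A seed affects only its own node and that node's ancestors, and $\mathbb E\rho_u(x)\le1$ by (S2). □

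We use two results from graph theory.

*Gallai's theorem* (Gallai, 1961). An $A$-path is a path with at least one edge that meets the vertex set $A$ exactly in its two ends. If there are no $t$ vertex-disjoint $A$-paths, then some set of at most $2t-2$ vertices meets every $A$-path.

*The bramble theorem* (Seymour & Thomas, 1993). A bramble is a family of connected vertex sets, any two of which intersect or are joined by an edge. Its order is the least size of a set meeting all its members. A graph of treewidth at least $k$ has a bramble of order greater than $k$. For any bramble, every tree decomposition has a bag meeting all its members.

## 4. Limits of Tensor Belief Propagation

**Theorem 1.** Let $G$ be any graph and let $K\ge2$. For every $K$-term scheme on $G$, there is a ferromagnetic model on which

$$\Lambda\ge\tfrac1{120}\operatorname{cut}(G,\,90\log_2K).$$

Conversely, there is a deterministic $K$-term scheme that satisfies, on every ferromagnetic model,

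$$\Lambda\le\ln2\cdot\operatorname{cut}(G,\,\log_2K-1).$$

We first find many disjoint paths that the scheme must summarise before it sees the fields at their ends. We then show that each path adds a constant to the loss, and that each node involved recovers at most $\ln K$.

### 4.1. Packing Paths

**Lemma 2.** Fix a multiplication tree and an integer $t\ge2$. There are nodes $v_1,\dots,v_J$, with $J\ge0$, and sets $\Gamma_1,\dots,\Gamma_J$ of $t$ paths each, such that:

1. All $Jt$ paths are vertex-disjoint, and each has at least one edge.
2. Each path in $\Gamma_j$ lies in $E_{v_j}$, and each of its ends meets an edge outside $E_{v_1}\cup\dots\cup E_{v_j}$.
3. Some set $X$ of at most $6Jt$ vertices has $\operatorname{tw}(G-X)<6t$.

*Proof.* We maintain an edge set $F$, initially $E$, and a vertex set $X$, initially empty. Let $A_v$ be the set of vertices meeting both $F\cap E_v$ and $F\setminus E_v$. A *$v$-path* is an $A_v$-path in the graph with edge set $F\cap E_v$.

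Say that $v$ *splits* a cycle if the cycle has edges both inside and outside $E_v$. By taking a maximal segment whose edges lie below one node, we see that:

- every cycle in $F$ split by $v$ contains a $v$-path;
- if $v$ has children $v',v''$, every $v$-path contains a $v'$-path or a $v''$-path.

While some node has $t$ disjoint $v$-paths, choose a lowest such node $v$ and record it together with these paths. It is not a leaf, since $t\ge2$. Gallai's theorem, applied to both children, gives at most $4t-4$ vertices that meet every $v$-path. Add these vertices and the $2t$ ends of the recorded paths to $X$. Then remove from $F$ all of $E_v$ and all edges meeting $X$.

After a round, no edge of $F$ meets a recorded path: its ends are in $X$, and its inner vertices had all their $F$-edges in $E_v$. This proves (1). Property (2) follows from the definition of $A_v$, and clearly $|X|\le6Jt$.

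The treewidth of a graph is the largest treewidth of its blocks. It therefore suffices to bound $\operatorname{tw}(H)$ for a 2-connected block $H$ of $G-X$. We claim:

> (∗) For each node $u$, there is a set $Y_u$ of at most $2t-2$ vertices such that $u$ splits no cycle of $H-Y_u$.

If no $E_{v_j}$ contains an edge of $H$, then $H$ lies in the final $F$, and (∗) follows from Gallai's theorem. Otherwise take the first such $j$. At the start of round $j$, all edges of $H$ are in $F$. Since $X$ meets every $v_j$-path of that round, $v_j$ splits no cycle of $H$. Any two edges of $H$ lie on a common cycle, so $E(H)\subseteq E_{v_j}$. Hence only proper descendants of $v_j$ can split a cycle of $H$. Gallai's theorem applies to them because $v_j$ was lowest. This proves (∗).

Suppose that $\operatorname{tw}(H)\ge6t$, and take a bramble of order greater than $6t$. For $|Y|\le6t-6$, the members that avoid $Y$ form a bramble of order at least 3 in $H-Y$. The blocks of $H-Y$ are the bags of a tree decomposition, so some block $B(Y)$ meets all these members. It has at least three vertices and is therefore 2-connected.

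If $Y\subseteq Y'$ and $|Y'|\le 6t-6$, then $B(Y')\subseteq B(Y)$. Otherwise $B(Y')$ would lie in a different block of $H-Y$. At most one vertex would separate that block from $B(Y)$, and this separator would meet every member avoiding $Y'$, which is impossible.

By (∗), the edges of $B(Y_u)$ are either all inside $E_u$ or all outside it. They are inside at the root and outside at every leaf. So there is a node $u$ where they are inside, with children $u',u''$ where they are outside. An edge of $B(Y_u\cup Y_{u'}\cup Y_{u''})$ then belongs to $E_u$ but to neither $E_{u'}$ nor $E_{u''}$. This contradiction proves (3). □

### 4.2. Proof of Theorem 1

**The hard models.** Apply Lemma 2 with $t=\lceil20\ln K\rceil\le15\log_2K$, and let $m=Jt$. Then $m\ge\operatorname{cut}(G,90\log_2K)/6$. It suffices to find a model with $\Lambda\ge m/20$. Since $\Lambda\ge0$ by Lemma 1, we may assume $m>0$.

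Give the edges of the $m$ paths a large coupling $w$, and all other edges coupling 0. Let $p_\gamma,q_\gamma$ be the ends of the path $\gamma$, and draw independent fair bits $\sigma_\gamma$. For $\gamma\in\Gamma_j$, put the field $\sigma_\gamma\ln7$ on $p_\gamma$, carried by an edge outside $E_{v_1}\cup\dots\cup E_{v_j}$. All other fields are 0. By (S3), $f_{v_j}$ depends only on the seeds and on the bits of $\Gamma_1,\dots,\Gamma_{j-1}$.

Write $y_\gamma=x_{p_\gamma}$. In the model with bits $\sigma$, these variables are independent, and $y_\gamma$ has law $\mu_{\sigma_\gamma}$, where

$$\mu_0=(\tfrac12,\tfrac12),\qquad\mu_1=(\tfrac{49}{50},\tfrac1{50}).$$

Let $a=(\sqrt{\mu_0}+\sqrt{\mu_1})/2$, so that $a(+1)^2+a(-1)^2=9/10$. Define

$$\lambda_\sigma(y)=\prod_\gamma\frac{\sqrt{\mu_{\sigma_\gamma}(y_\gamma)}}{a(y_\gamma)}.$$

For fixed $y$, each factor has mean 1 over its bit.

For each term of $f_{v_j}$ and each $\gamma\in\Gamma_j$, record the value of $x_{p_\gamma}$ at which the term's univariate factor is larger, breaking ties by $+1$. This gives a list $\mathcal L_j\subseteq\{\pm1\}^{\Gamma_j}$ with at most $K$ entries. Let $\mathcal L=\prod_j\mathcal L_j$. Split $\tilde Z=\sum_xW(x)$ as $\tilde Z_{\rm in}+\tilde Z_{\rm out}$, according to whether $y\in\mathcal L$.

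**Configurations on the lists.** We have

$$\frac{\tilde Z_{\rm in}}Z\le\Big(\sum_{y\in\mathcal L}\lambda_\sigma(y)\Big)\Big(\sum_x\frac{W(x)}{Z\,\lambda_\sigma(y)}\Big).$$

The first factor is a product of $J$ sums, one for each list. Integrating the bits in the order $\Gamma_J,\dots,\Gamma_1$ shows that its mean is at most $K^J$. By Lemma 1, $\mathbb EW(x)\le\Phi(x)$ for each $\sigma$. The mean of the second factor is therefore at most

$$\prod_\gamma\sum_{y_\gamma}a(y_\gamma)\,\mathbb E\sqrt{\mu_{\sigma_\gamma}(y_\gamma)}=(9/10)^m.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\sqrt{\tilde Z_{\rm in}/Z}\le\big(K^J(9/10)^m\big)^{1/2}.\tag{2}$$

**Configurations off the lists.** Fix $\sigma$ and $j$, and put $v=v_j$. Let $h$ be the product of the potentials outside $E_v$, summed over the variables outside $V_v$. By Lemma 1, the expected $W$-weight of the configurations that miss $\mathcal L_j$ is at most their expected weight under $f_vh$.

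Consider one non-zero term $\psi$ of $f_v$ and one path $\gamma\in\Gamma_j$, with ends $p,q$. Every edge outside $E_v$ at $p$ or $q$ has coupling 0. So $x_p$ and $x_q$ are independent under the law proportional to $\psi h$. Let $\pi$ be the probability, under this law, that $x_p$ differs from its recorded value. The function $h$ changes the odds of $x_p$ by a factor of at most 49. Hence

$$\pi\le49\min(\pi,1-\pi)\le49\Pr\nolimits_{\psi h}(x_p\ne x_q).$$

Summing over terms, paths and $j$, and applying Lemma 1 again, gives

$$\mathbb E\tilde Z_{\rm out}/Z\le49\sum_\gamma\Pr\nolimits_\Phi(x_{p_\gamma}\ne x_{q_\gamma}).$$

The right side tends to 0 as $w\to\infty$.

Now $J\ln K\le m/20$ and $\ln(10/9)>1/10$, so the right side of (2) is strictly smaller than $e^{-m/40}$. For a large finite $w$ we obtain $\mathbb E\sqrt{\tilde Z/Z}\le e^{-m/40}$, averaged over $\sigma$. Some $\sigma$ therefore has $\Lambda\ge m/20$.

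**The upper bound.** Take a smallest $X$ with $\operatorname{tw}(G-X)\le\log_2K-1$, and a rooted tree decomposition of $G-X$ of at most that width. Assign each edge $e$ to a bag containing $e\setminus X$. At each bag, multiply its edges and the results from its children. In the resulting multiplication tree, every $\partial_v\setminus X$ lies in a bag.

At the leaves, set to zero all entries of $\phi_e$ in which a variable of $X$ is $-1$. Perform all other operations exactly. Every $f_v$ has at most $K$ non-zero entries, so this is a $K$-term scheme. It returns $Z\Pr_\Phi(x_i=+1\text{ for all }i\in X)$.

Each spin of a ferromagnetic model is $+1$ with probability at least $1/2$ (Griffiths, 1967), and conditioning a spin to be $+1$ leaves a ferromagnetic model. Thus $\tilde Z\ge2^{-|X|}Z$. □

**Corollary 1.** If a $K$-term scheme, with $K\ge2$, has $\Pr(\tilde Z\ge Z/2)\ge1/2$ on every ferromagnetic model on $G$, then

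$$K\ge2^{(\operatorname{tw}(G)-250)/90}.$$

*Proof.* The hypothesis gives $\Lambda\le3\ln2<250/120$. Apply Theorem 1 and the bound $\operatorname{cut}(G,k)\ge\operatorname{tw}(G)-k$. □

An unnormalised marginal with relative error $1/2$ gives $\tilde Z\ge Z/2$. So for the guarantee of Wrigley et al. to hold on all ferromagnetic models on a graph, $K$ must be exponential in the treewidth of that graph.

### 4.3. Negative and Complex Terms

Wrigley et al. note that TBP can be extended to decompositions with negative entries. The exponential dependence remains in the variance.

**Proposition 1.** Allow complex terms in (S1), and require equality in (S2). If $t=\lfloor\operatorname{tw}(G)/6\rfloor\ge2$, then

$$\sup\ \mathbb E|\tilde Z|^2/Z^2\ge(4/3)^t/K,$$

where the supremum is over ferromagnetic models on $G$.

*Proof.* Call the supremum $R$, and suppose that it is finite. Lemma 2 gives $J\ge1$, since otherwise $\operatorname{tw}(G)<6t$. Let $v=v_1$. Put coupling $w$ on the paths of $\Gamma_1$ and 0 elsewhere. For $\sigma,\tau\in\{0,1\}^{\Gamma_1}$, put fields $b\sigma_\gamma$ on $p_\gamma$ and $b\tau_\gamma$ on $q_\gamma$, carried by edges outside $E_v$.

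Let $Z_{\sigma\tau}$ be the partition function, and let $F_{\sigma\tau}$ be the conditional mean of $\tilde Z$ given the seeds at or below $v$. By unbiasedness, $F_{\sigma\tau}$ is the sum of $f_v$ against the potentials outside $E_v$. These potentials are products of univariate functions, and $f_v$ does not depend on $\sigma,\tau$. Each term thus contributes a matrix of rank at most one, and $\operatorname{rank}F\le K$.

Divide entry $(\sigma,\tau)$ of both matrices by $\sqrt{Z_{\sigma\sigma}Z_{\tau\tau}}$, and call the results $\hat F$ and $\hat Z$. Then $\mathbb E\hat F=\hat Z$ has unit diagonal, so

$$4^t=|\mathbb E\operatorname{tr}\hat F|^2\le K\,\mathbb E\|\hat F\|_F^2\le KR\,\|\hat Z\|_F^2.$$

As $w\to\infty$, the matrix $\hat Z$ tends to the $t$-th tensor power of a $2\times2$ matrix with diagonal entries 1 and off-diagonal entries $\cosh b/\sqrt{\cosh2b}$. Letting $b\to\infty$ gives $\|\hat Z\|_F^2\to3^t$. □

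## 5. Grid-structured Ising Models

The hard models of Theorem 1 have strong couplings and are adapted to the tree. We now consider a fixed random ensemble with bounded parameters.

Let $G$ be the grid $\{1,\dots,n\}^d$, with $d\ge2$ and $N=n^d$ vertices. The couplings $w_e$ are i.i.d. with a bounded law $\nu$, whose support contains 0 and at least one other point. Independently, the vertex fields $b_i$ are i.i.d., bounded, and not almost surely 0. This includes both grid ensembles of Wrigley et al., which have $d=2$, fields uniform on $[-1,1]$, and couplings uniform on $[0,2]$ or $[-2,2]$.

We also weaken (S3). A scheme has *lookahead $r$* if $f_v$ may depend on all the fields, and on every coupling whose two endpoints are within distance $r$ of $V_v$. We say that $v$ *sees* these couplings. Lemma 1 is unchanged.

Each field is carried by one fixed incident edge. This convention covers TBP with separate unary potentials, since a known positive univariate factor can be moved without changing the number of terms.

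Let $\bar\Lambda$ be the loss with the expectation taken over both the model and the seeds. The inequalities (1) hold for it too. Constants in this section depend only on $d$, $r$ and the two laws.

**Theorem 2.** There are constants $c,C>0$ such that the following hold whenever $K\ge2$ and $\ln K\le cn^{d-1}$.

**(a)** Every $K$-term scheme with lookahead $r$ has $\bar\Lambda\ge cN/(\ln K)^{1/(d-1)}$.

**(b)** TBP with symmetric rank-2 decompositions, max-norm reweighting and a suitable rooted junction tree has $\bar\Lambda\le CN/(\ln K)^{1/(d-1)}$.

**(c)** For $d=2$, every $K$-term scheme with lookahead $r$ that follows the row-by-row junction tree, rooted at its last cluster, has $\bar\Lambda\ge cn^2$.

### 5.1. A Single Path

Consider an Ising model on a path with at least three edges. Fix its fields and inner couplings. Let the couplings $\sigma,\tau$ of the two end edges be independent with law $\nu$, and let $z(\sigma,\tau)$ be the partition function. Using independent copies, define

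$$\Delta=\ln\frac{z(\sigma_1,\tau_1)z(\sigma_2,\tau_2)}{z(\sigma_1,\tau_2)z(\sigma_2,\tau_1)},\qquad\kappa=1-\tfrac18\,\mathbb E\big(1-e^{-|\Delta|/8}\big)^2.$$

**Lemma 3.** For all bounded non-negative functions $\alpha,\beta$,

$$\mathbb E\sqrt{\frac{\alpha(\sigma)\beta(\tau)}{z(\sigma,\tau)}}\le\kappa\sqrt{\mathbb E\frac{\alpha(\sigma)\beta(\tau)}{z(\sigma,\tau)}}.$$

If the inner couplings and the fields at both end vertices are non-zero, then $\kappa<1$.

*Proof.* Let $u=\sqrt{\alpha\beta/z}$. We may assume $\mathbb Eu^2=1$. The four values $u_{kl}=u(\sigma_k,\tau_l)$ satisfy $u_{11}u_{22}=e^{-\Delta/2}u_{12}u_{21}$. They cannot all lie strictly between $e^{-|\Delta|/8}$ and $e^{|\Delta|/8}$, so one of them differs from 1 by at least $1-e^{-|\Delta|/8}$. Therefore

$$8(1-\mathbb Eu)=4\,\mathbb E(u-1)^2\ge8(1-\kappa),$$

which is the required inequality.

Summing out an end vertex with field $b$ gives the vector $(2\cosh(b+\sigma),\,2\cosh(b-\sigma))$. If $b\ne0$, the ratio of its entries is strictly monotone in $\sigma$. The transfer matrix of the inner part of the path is invertible when its couplings are non-zero. So the matrix $(z(\sigma_k,\tau_l))$ is invertible, and $\Delta\ne0$, whenever $\sigma_1\ne\sigma_2$ and $\tau_1\ne\tau_2$. This event has positive probability. □

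### 5.2. Combining Many Messages

A *frontier vertex* of a node $v$ is a vertex at distance exactly $r+2$ from $V_v$.

**Lemma 4.** There is a constant $c_1>0$ with the following property. If $S$ is a set of nodes, and $m$ distinct vertices are each a frontier vertex of some node of $S$, then

$$\bar\Lambda\ge c_1m-|S|\ln K.$$

*Proof.* **Choosing paths.** Assign each of the $m$ vertices $i$ to a node $v\in S$ of which it is a frontier vertex. Let $Q_i$ be the box of grid vertices within $\ell_\infty$-distance $r+3$ of $i$. It is 2-connected, has at most $\ell=(2r+7)^d$ vertices, and contains an edge of $E_v$.

Take a cycle in $Q_i$ through that edge and through an edge at $i$, and delete the latter edge. Both ends of the resulting path are at distance greater than $r$ from $V_v$. So $v$ sees neither end edge, while some inner edge belongs to $E_v$. We retain a constant fraction of these paths, chosen so that no grid edge meets two of their boxes.

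**Ordering the nodes.** Traverse the multiplication tree in post-order, tossing a fair coin at each node to decide which child is visited first. Consider a path with node $v$ and box $Q_i$. Call it *clean* if every node $u$ that precedes $v$ either is a descendant of $v$ or has $V_u$ at distance greater than $r$ from $Q_i$.

At most $D=O(1)$ edges outside $E_v$ have an endpoint within distance $r$ of $Q_i$. The path is clean if, at the lowest common ancestor of $v$ and each such edge, the branch containing $v$ is visited first. This has probability at least $2^{-D}$. We can therefore fix an order with $\Omega(m)$ clean paths, and discard the other paths.

List $S$ in this order as $v_1,\dots,v_J$. Each path assigned to $v_j$ has two properties:

- none of $v_1,\dots,v_j$ sees its end edges;
- among the maximal nodes of $\{v_1,\dots,v_j\}$, only $v_j$ has a tensor involving its vertices.

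All choices so far are independent of the model.

**Isolating the paths.** There are finitely many possible path lengths. So by Lemma 3 there is $\kappa_0\in(0,1)$ such that each path has $\kappa\le\kappa_0$ with probability bounded away from 0. Choose $\eta>0$ with $e^{4d\ell\eta}\le1/\kappa_0$.

Call a path *good* if $\kappa\le\kappa_0$ and every edge that meets the path without belonging to it has $|w_e|\le\eta$. The paths are good independently, each with probability at least some constant $p>0$. These events do not involve the couplings of any end edges.

Condition on all parameters except the end couplings of the good paths. Let $L$ be the number of good paths, of which $L_j$ are assigned to $v_j$. At most $2d\ell L$ edges meet a good path without belonging to it. On each of them, replace $e^{w_ex_ix_j}$ by the constant $e^\eta$, and leave every $f_v$ unchanged.

The potentials have only increased, so (S2) and Lemma 1 hold for the new model. In it the good paths are isolated. Its partition function satisfies

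$$Z'=Z_0\prod_{\gamma\text{ good}}z_\gamma(\sigma_\gamma,\tau_\gamma),\qquad Z'\le e^{4d\ell\eta L}Z\le\kappa_0^{-L}Z,\tag{3}$$

where $Z_0$ is constant under our conditioning.

**Accumulating the loss.** Let $Z'_j$ be the quantity $Z_U$ of Lemma 1 for the new model, with $U=\{v_1,\dots,v_j\}$. Let $\mathcal F_j$ be generated by the seeds at or below these nodes and by the end couplings of their good paths. Define $\mathcal G_j$ in the same way, but omit the end couplings of the paths of $v_j$. Put

$$R_j=\mathbb E[Z'_j/Z'\mid\mathcal F_j],\qquad R_0=1.$$

Lemma 1 gives $\mathbb E[R_j\mid\mathcal F_{j-1}]\le R_{j-1}$ and $\mathbb E[\tilde Z/Z'\mid\mathcal F_J]\le R_J$.

By the first property of clean paths, $f_{v_1},\dots,f_{v_j}$ are $\mathcal G_j$-measurable. Expand $f_{v_j}$ into its terms inside $Z'_j$, and consider a good path $\gamma$ of $v_j$. By the second property and isolation, the sum over the variables of $\gamma$ separates from the rest in each term. An inner edge of $\gamma$ has been absorbed into the rank-1 term, so nothing links the two sides of that edge. The sum therefore has the form $\alpha(\sigma_\gamma)\beta(\tau_\gamma)$. Averaging over the end couplings of later paths gives

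$$R_j=\sum_{k=1}^Ka_k\prod_{\gamma\text{ good, assigned to }v_j}\frac{\alpha_{k\gamma}(\sigma_\gamma)\,\beta_{k\gamma}(\tau_\gamma)}{z_\gamma(\sigma_\gamma,\tau_\gamma)},$$

where $a_k,\alpha_{k\gamma},\beta_{k\gamma}$ are non-negative and $\mathcal G_j$-measurable.

Bound the square root of this sum by the sum of the square roots. Apply Lemma 3 to each independent factor, and then Cauchy–Schwarz over $k$. This yields

$$\mathbb E\big[\sqrt{R_j}\mid\mathcal G_j\big]\le\kappa_0^{L_j}\sqrt{K\,\mathbb E[R_j\mid\mathcal G_j]}.$$

By Jensen's inequality, $\mathbb E\sqrt{R_j}\le\kappa_0^{L_j}\sqrt K\,\mathbb E\sqrt{R_{j-1}}$. Iterating and using (3), we obtain

$$\mathbb E\sqrt{\tilde Z/Z}\le K^{J/2}\kappa_0^{L/2}.$$

Finally, remove the conditioning. Since $\mathbb E\kappa_0^{L/2}\le\big(1-p(1-\sqrt{\kappa_0})\big)^{\Omega(m)}$, the lemma follows. □

### 5.3. Proof of Theorem 2

**Part (a).** Let $P\ge2$ be an integer. Repeatedly choose a lowest node with at least $P$ *new* edges, meaning edges that are not below a previously chosen node. Finish with the root, if it has not been chosen. Each chosen node has fewer than $2P$ new edges, and the set $S$ of chosen nodes has size at most $dN/P+1$.

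Assign each grid vertex to the first chosen node $v$ for which it lies within distance $r+1$ of $V_v$. It is then within that distance of a new edge of $v$. This partitions the grid into classes of size at most $C_1P$, for a constant $C_1\ge1$.

Suppose that $C_1P\le N/2$. A set of $k\le N/2$ grid vertices has at least $k^{1-1/d}$ outgoing edges (Bollobás & Leader, 1991). Summing over the classes shows that $\Omega(NP^{-1/d})$ edges join different classes. For each such edge, the endpoint in the later class is a frontier vertex of the earlier node. By Lemma 4, for a constant $c_2\in(0,1]$,

$$\bar\Lambda\ge c_2NP^{-1/d}-\frac{2dN}P\ln K.$$

Take $P=\lceil(4d\ln K/c_2)^{d/(d-1)}\rceil$. The second term is then at most half of the first, which gives the claimed bound. The condition $C_1P\le N/2$ holds when $\ln K\le cn^{d-1}$ and $c$ is small.

**Part (b).** Use the decomposition

$$e^{wx_ix_j}\propto\sum_{\xi=\pm1}e^{a\xi(x_i+\operatorname{sign}(w)x_j)},\qquad\cosh2a=e^{2|w|},$$

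and treat the fields as unary potentials. Each variable occurs in at most $2d+1$ potentials. So every mixture that arises can be written as $\sum_kc_k\psi_k$, where each univariate factor has maximum 1 and minimum at least a constant $\theta>0$. Call $\sum_kc_k$ its *mass*. Max-norm reweighting samples term $k$ with probability proportional to $c_k$.

The mass bounds every entry, and marginalisation does not decrease it. A sampled product of two mixtures that share $k$ variables has mass at least $\theta^k$ times the product of their masses. Each variable is shared in at most $2d$ multiplications.

Cut the grid into $O(N/s^d)$ boxes of side at most

$$s=\max\{1,\lfloor(c_3\ln K)^{1/(d-1)}\rfloor\},$$

where $c_3$ is a small constant. Let $X$ be the set of endpoints of edges between boxes, so that $|X|=O(N/s)$. The root cluster is $X$, and it holds those edges. For each box $Q$, attach a path of clusters that sweeps $Q$ in lexicographic order and retains $X\cap Q$ throughout. These clusters have at most $T=O(s^{d-1})$ variables. Let $m_Q$ be the exact message from $Q$ to the root, and let $\tilde m_Q$ be TBP's estimate of it.

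A box requires $O(s^d)$ multiplications. Each estimates at most $2^T$ entries, by averaging $K$ independent values that lie in $[\theta^{2T},1]$ after scaling. By the Chernoff and union bounds, all relative errors are at most $1/(2s)$, except with probability

$$O(s^d)\,2^T\exp\big(-K\theta^{2T}/(12s^2)\big).$$

For small $c_3$, the failure probability is at most $1/s$; this is trivial when $s=1$. Outside the failure event, $\tilde m_Q\ge e^{-O(s^{d-1})}m_Q$ entrywise. In all cases, the mass of $\tilde m_Q$ is at least $e^{-O(s^d)}$, and $\max m_Q\le e^{O(s^d)}$. Hence

$$\mathbb E\ln\frac{\max m_Q}{\operatorname{mass}(\tilde m_Q)}\le O(s^{d-1}).$$

Only variables of $X$ are shared at the root, so

$$\tilde Z\ge e^{-O(|X|)}\prod_Q\operatorname{mass}(\tilde m_Q),\qquad Z\le e^{O(|X|)}\prod_Q\max m_Q.$$

It follows that $\bar\Lambda\le\mathbb E\ln(Z/\tilde Z)=O(N/s)$.

**Part (c).** The clusters of the row-by-row tree are the windows of $n+1$ consecutive vertices in row-major order. For $k\le n-r-3$, consider the message leaving the window that ends at the last vertex of row $k+1$. Its node $v$ has $V_v$ containing the first $k$ rows and contained in the first $k+1$.

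In every column, $v$ therefore has a frontier vertex in row $k+r+2$ or $k+r+3$. Taking all even $k$ gives at most $n$ nodes and at least $n(n-r-4)/2$ distinct frontier vertices. Lemma 4 gives

$$\bar\Lambda\ge c_1n(n-r-4)/2-n\ln K.$$

This is at least $cn^2$ when $c$ is small, since $\ln2\le\ln K\le cn$. □

The row-by-row tree has width $n$, which is the treewidth of the grid. The tree in part (b) has a cluster with of order $n^2/\ln K$ variables, yet its loss is smaller by a factor of order $\ln K$. Wrigley et al. asked whether width remains the right objective when building a junction tree for TBP. For estimating $Z$ on their grid ensembles, a tree of minimum width can be far from optimal.

## 6. Conclusion and Future Work

We determined the best loss of $K$-term schemes for ferromagnetic models on every graph, up to constant factors in the loss and in $\log K$. We also determined it, up to a constant factor, for random Ising grids with $\ln K\le cn^{d-1}$. In the first case, clamping a cutset is optimal. In the second, TBP itself is optimal once it is given a block-structured junction tree.

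Our bounds apply to the partition function and to unnormalised marginals. Errors can cancel on normalisation, so we do not obtain a lower bound for normalised single-variable marginals. The constants in Theorem 2 are also too small to predict behaviour on a $10\times10$ grid.

The class of schemes excludes trees chosen from the values of the potentials, MCMC moves that revisit earlier potentials, and repeated passes as in expectation propagation. Our results show that a method must leave the class to beat these rates. It remains open how much TBP can gain from the first of these options alone.

## References

Amarilli, A., Capelli, F., Monet, M., and Senellart, P. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64, 2020.

Bengtsson, T., Bickel, P., and Li, B. Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. *IMS Collections*, 2, 2008.

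Bidyuk, B. and Dechter, R. Cutset sampling for Bayesian networks. *Journal of Artificial Intelligence Research*, 28, 2007.

Block, A. and Shetty, A. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

Bollobás, B. and Leader, I. Edge-isoperimetric inequalities in the grid. *Combinatorica*, 11, 1991.

Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. In *UAI*, 2008.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

Derrida, B., Giacomin, G., Lacoin, H., and Toninelli, F. L. Fractional moment bounds and disorder relevance for pinning models. *Communications in Mathematical Physics*, 287, 2009.

Gallai, T. Maximum-Minimum Sätze und verallgemeinerte Faktoren von Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 12, 1961.

Griffiths, R. B. Correlations in Ising ferromagnets, I and II. *Journal of Mathematical Physics*, 8, 1967.

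Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22, 1993.

Jung, K. and Shah, D. Local algorithms for approximate inference in minor-excluded graphs. In *NIPS*, 2007.

Kwisthout, J., Bodlaender, H. L., and van der Gaag, L. C. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *ECAI*, 2010.

Lindsten, F., Johansen, A. M., Naesseth, C. A., Kirkpatrick, B., Schön, T. B., Aston, J. A. D., and Bouchard-Côté, A. Divide-and-conquer with sequential Monte Carlo. *Journal of Computational and Graphical Statistics*, 26, 2017.

Marx, D. Can you beat treewidth? *Theory of Computing*, 6, 2010.

Naesseth, C. A., Lindsten, F., and Schön, T. B. Sequential Monte Carlo for graphical models. In *NIPS*, 2014.

Rebeschini, P. and van Handel, R. Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability*, 25, 2015.

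Robertson, N. and Seymour, P. D. Graph minors V: Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.

Seymour, P. D. and Thomas, R. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58, 1993.

Wrigley, A., Lee, W. S., and Ye, N. Tensor belief propagation. In *ICML*, PMLR 70, 2017.
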